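# Finding the Global-Game Selection in Pairwise Games of Strategic Complements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global games select one equilibrium of a game with strategic complementarities. We determine how hard it is to find, for games with ordered strategies, pairwise payoffs with increasing differences, and i.i.d. noise. For the usual noise distributions, computing the states at which the selection jumps, to a given number of digits, is polynomial-time equivalent to solving simple stochastic games. The equivalence holds already for symmetric bimatrix games. When payoffs are concave in own strategy (as with binary choices) and the noise is normal, Laplace or Gumbel, we give a polynomial-time algorithm. With uniform noise, binary-choice games are as hard as the general case.

## 1. Introduction

We study the computation of the equilibrium that global games select in a game with strategic complementarities (GSC).

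The smallest and largest equilibria of a GSC are found by iterating best responses. Echenique (2007) observed that selection theories give no reason to predict these two, and he designed an algorithm that lists all the pure equilibria. A list still leaves the analyst to choose. The standard way to choose in a GSC is the global game of Carlsson and van Damme (1993) and Frankel, Morris, and Pauzner (2003): players observe the state with a small noise, and only one equilibrium survives.

The selection has a simple description in special cases:

- 2×2 games (Carlsson and van Damme, 1993);
- symmetric binary games (Morris and Shin, 2003);
- symmetric 3×3 games (Basteck and Daniëls, 2011);
- binary games on undirected networks (Leister, Zenou, and Zhou, 2022);
- games with a suitable potential (Frankel, Morris, and Pauzner, 2003; see also Oyama and Takahashi, 2020).

For general games, Basteck, Daniëls, and Heinemann (2013) characterize the selection through an auxiliary game of incomplete information. We know of no earlier result on its computational complexity.

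We consider *pairwise* GSC, in which strategies are ordered and each payoff is a sum of bilateral terms with increasing differences. The class contains all two-player supermodular games with ordered strategies, and the linear coordination games on directed networks. The selection is a step function of the state, and the task is to compute its jump points to a given number of digits. There are three results.

1. **The selection can be found by solving one zero-sum stochastic game** of perfect information and polynomial size (Theorem 7). The noise must satisfy an approximation condition, which holds for the uniform, normal, Laplace and Gumbel distributions.
2. **Solving stochastic games is unavoidable** (Theorem 8). Every simple stochastic game can be encoded in a symmetric bimatrix GSC with small integer payoffs. The winner determines whether the smallest or the largest equilibrium is selected, under every noise distribution in our model.
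3. **With concave payoffs and normal, Laplace or Gumbel noise, the selection can be found in polynomial time** (Theorem 10). The game may have any number of players, and needs no symmetry or potential. The noise matters: under uniform noise, even binary games encode simple stochastic games (Theorem 11).

Whether simple stochastic games (Condon, 1992) can be solved in polynomial time is a long-standing open question. Mean-payoff games and parity games reduce to them (Zwick and Paterson, 1996; Jurdziński, 1998). So an efficiently checkable extension of risk dominance that gave the selection in symmetric K×K games would solve all these problems.

The closest complexity result is due to Etessami, Papadimitriou, Rubinstein, and Yannakakis (2020). They reduce stochastic games, through Tarski's fixed-point problem, to finding *some* equilibrium of a GSC with exponentially large strategy sets. In our games the payoff matrix is written out, and all pure equilibria can be listed by inspection. The whole difficulty lies in selecting one.

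Two other precedents are Mathevet's (2010) contraction principle for global games, and Kolokoltsov's (1992) representation of monotone, translation-invariant maps by stochastic games with infinite action sets. We need games of polynomial size, in both directions.

Section 2 sets up the model, and Section 3 explains the ideas informally. Section 4 gives the general algorithm. Section 5 proves the matching hardness result. Section 6 treats concave payoffs.

## 2. Preliminary Definitions and Results

### 2.1. The Model

Player $i=1,\dots,n$ has strategy set $\{0,\dots,K_i\}$. The game is a *pairwise GSC* if $u_i(s)=\sum_{j\ne i}u_{ij}(s_i,s_j)$, where each $u_{ij}$ has increasing differences.

A *step* is a pair $e=(i,k)$ with $1\le k\le K_i$. Let $M$ be the set of steps, and $m=|M|$. Write $\mathbf 1_e(s)=1$ if $s_i\ge k$, and $\mathbf 1_e(s)=0$ otherwise. The *gain* from step $e$ has the form

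$$u_i(k,s_{-i})-u_i(k-1,s_{-i})=c_e+\sum_{f\in M}w_{ef}\mathbf 1_f(s),$$

where $w_{ef}\ge0$, and $w_{ef}=0$ if $f$ also belongs to $i$. Conversely, any such numbers define a pairwise GSC. They are rational, and form the input to our algorithms. Let $W=\max\{1,\max_e(|c_e|+\sum_fw_{ef})\}$. All norms are sup norms.

In the *global game* with noise scale $\nu>0$, a state $\theta$ has a flat prior on $\mathbf R$. Player $i$ observes $\theta+\nu\eta_i$, and her payoff is $u_i(s)+(\theta+\nu\eta_i)s_i$. The $\eta_i$ are i.i.d., with a bounded density that is positive on an open interval (possibly unbounded) and zero elsewhere.

We take this private-values game as the definition. For bounded noise, Frankel, Morris, and Pauzner (2003) show that common values and a smooth prior give the same limit. Basteck, Daniëls, and Heinemann (2013) show that the selection does not depend on how the state enters payoffs.

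Let $F$ be the distribution function of $\eta_1-\eta_2$. Then $F(z)+F(-z)=1$. The density $F'$ is bounded, continuous, and positive wherever $0<F<1$.

We measure signals in units of $\nu$. Call $t\in\mathbf R^M$ *ordered* if $t_{(i,k)}$ is nondecreasing in $k$. An ordered $t$ describes the strategy profile in which step $e$ is taken at signals $y\ge t_e$. Against it, the expected gain from step $e$ at signal $y$ is $\nu y+h_e(y;t)$, where

$$h_e(y;t)=c_e+\sum_f w_{ef}F(y-t_f).$$

For any $t\in\mathbf R^M$ and $e=(i,k)$, define

$$H_e(t)=\min_{a\le k}\ \max_{b\ge k}\ \frac1{b-a+1}\sum_{l=a}^b h_{(i,l)}(t_e;t).\tag{1}$$

To interpret (1), fix a number $x$ and let $U(b)=\sum_{l\le b}\bigl(x+h_{(i,l)}(t_e;t)\bigr)$. Then $x+H_e(t)$ has the sign of $\max_{b\ge k}U(b)-\max_{b<k}U(b)$. So the sign of $\nu t_e+H_e(t)$ tells us whether $i$ wants to play at least $k$ at signal $t_e$. The same observation shows that the min and the max in (1) can be exchanged.

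We use the following property repeatedly. For $\varepsilon\ge0$,

$$F(t'_e-t'_f)\ge F(t_e-t_f)-\varepsilon\ \text{ for all }f\quad\Longrightarrow\quad H_e(t')\ge H_e(t)-W\varepsilon.\tag{2}$$

Lemmas 1 and 2 below show that the global game has a unique equilibrium $t^\nu$, and that the *critical states* $\theta_e=\lim_{\nu\to0}\nu t^\nu_e$ exist. At a non-critical state $\theta$, the *selection* is the profile that takes exactly the steps with $\theta_e<\theta$. The original game corresponds to $\theta=0$.

For a fixed noise distribution, SELECTION is the following problem: given a pairwise GSC and an integer $p$, compute every $\theta_e$ to within $2^{-p}$. The answer gives the selection at all states that are not within $2^{1-p}$ of a critical state. "Polynomial" means polynomial in $p$ and the length of the input.

Say that the noise is *tame* if, in time polynomial in $p$, one can compute rationals $z_0<\dots<z_q$ and rational polynomials $P_1,\dots,P_q$ such that

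$$F(z_0)\le2^{-p},\qquad F(z_q)\ge1-2^{-p},\qquad |F-P_j|\le 2^{-p}\ \text{ on }[z_{j-1},z_j].$$

Uniform noise is tame because $F$ is piecewise quadratic. Normal, Laplace and Gumbel noise are tame by Taylor expansion on unit intervals. (In the Gumbel case, $F$ is the logistic function.)

### 2.2. Auxiliary results on global games

Lemma 1 is the standard uniqueness argument, with an error bound. Lemma 2 is a quantitative form of the attainability argument of Basteck, Daniëls, and Heinemann (2013).

**Lemma 1.** *The system $\nu t+H(t)=0$ has a unique solution $t^\nu$. It is ordered, and it is the unique equilibrium of the global game, up to behavior at the thresholds. For every $t\in\mathbf R^M$,*
$$\nu\|t-t^\nu\|\le\|\nu t+H(t)\|.$$

*Proof.* By the interpretation of (1), the best response to an ordered profile is an ordered profile with thresholds in $[-W/\nu,W/\nu]$. Best responses are monotone. So iterating them from the lowest profile, and from the highest, gives two monotone sequences that bound every equilibrium. Both limits solve the system.

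Let $t^\nu$ be any solution, and let $e$ maximize $t_e-t^\nu_e$. By (2), $H_e(t)\ge H_e(t^\nu)=-\nu t^\nu_e$. Hence $\nu(t_e-t_e^\nu)\le\nu t_e+H_e(t)$. The step that minimizes $t_e-t^\nu_e$ is treated in the same way. This proves the inequality, and with it uniqueness. □

**Lemma 2.** *The critical states exist and lie in $[-W,W]$. For every $R>0$:*

*(a) Let $t\in\mathbf R^M$ and $A\subseteq M$ satisfy $t_f\ge t_e+R$ whenever $e\in A$ and $f\notin A$. Then*
$$\theta_e\le\max_{f\in A}(-H_f(t))+WF(-R)\quad\text{for }e\in A,$$
$$\theta_e\ge\min_{f\notin A}(-H_f(t))-WF(-R)\quad\text{for }e\notin A.$$

*(b) For all $e$ and $\nu$, $\ |\theta_e-\nu t^\nu_e|\le \nu mR+WF(-R)$.*

*In particular, if $H(t)\ge\mu$ in every coordinate, then all $\theta_e\le-\mu$. If $H(t)\le-\mu$ in every coordinate, then all $\theta_e\ge\mu$.*

*Proof.* We first prove (a) with $\limsup\nu t_e^\nu$ and $\liminf\nu t^\nu_e$ in place of $\theta_e$. Let $e$ maximize $t^\nu_e-t_e$ over $A$. For $f\in A$ we have $t^\nu_e-t^\nu_f\ge t_e-t_f$. For $f\notin A$ we have $F(t_e-t_f)\le F(-R)$. So (2) gives
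$$\nu t^\nu_e=-H_e(t^\nu)\le-H_e(t)+WF(-R).$$
Every $e'\in A$ has $t^\nu_{e'}\le t^\nu_e+2\|t\|$. Letting $\nu\to0$ gives the first bound. The second is symmetric.

Now fix $\nu$ and $e$, and take $t=t^\nu$. Let $A$ consist of the steps whose thresholds lie below the first gap of length at least $R$ above $t_e$. Each $f\in A$ has $-H_f(t)=\nu t_f\le\nu t_e+\nu mR$. This gives the upper bound in (b) for the $\limsup$. The lower bound for the $\liminf$ is symmetric. Since $\nu$ and $R$ are arbitrary, the limit exists. It lies in $[-W,W]$ because $|H_e|\le W$.

For the last statement, take $A=M$ or $A=\emptyset$ in (a), and let $R\to\infty$. □

### 2.3. Auxiliary results on stochastic games

We describe stochastic games by their value equations. In a *simple system*, each variable has one equation. It is either $x_v=c_v$ (a *terminal*), or $x_v=c_v+\mathrm{op}(x_a,x_b)$, where op is the minimum, the maximum or the average. The system is *stopping* if the variables can be listed so that each average follows at least one of its arguments, and each minimum or maximum follows both.

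An instance of SSG is a stopping system with two terminals, $+1$ and $-1$, and all other constants zero. The question is whether a designated variable $x_{\rm out}$ is positive.

A *discounted system* has equations $x_v=c_v+\lambda\,\mathrm{op}(x_a,x_b)$, where $0<\lambda<1$ and op is a minimum, a maximum or a convex combination. All data are rationals written in binary.

**Lemma 3 (Condon, 1992; Andersson and Miltersen, 2009).** *SSG is in NP ∩ coNP. It is polynomial-time equivalent, under Turing reductions, to solving discounted systems exactly.*

**Lemma 4.** *A stopping system with $N$ equations has a unique solution. Changing each constant by at most $\alpha$ moves the solution by at most $N2^N\alpha$.*

*Proof.* Let $T$ be the map given by the right-hand sides. By induction on $j$, the $j$-th listed coordinate of $T^r$ has Lipschitz constant at most $1-2^{-j}$ for $r\ge j$. So $T^N$ is a contraction with modulus $1-2^{-N}$. The change of constants moves $T^N$ by at most $N\alpha$. □

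*Remark 5.* We may assume that an instance of SSG with $N$ equations has $|x_{\rm out}|\ge2^{-N}$.

Indeed, by Cramer's rule a positive $x_{\rm out}$ is at least $4^{-N}$. Let $L=2N+2$. Starting from the terminal $-1$, average $L$ times with $x_{\rm out}$. The result is $(1-2^{-L})x_{\rm out}-2^{-L}$, which is at least $2^{-L}$ if $x_{\rm out}>0$, and at most $-2^{-L}$ otherwise. The new system has more than $L$ equations.

We may also assume that no variable is its own argument, since $x_v=(x_v+x_a)/2$ can be replaced by $x_v=(x_a+x_a)/2$.

## 3. How it works

Consider the symmetric two-player game with strategies $\{0,1,2\}$ and gains $\mathbf 1_1-\frac14$ and $\mathbf 1_2-\frac34$, where the indicators refer to the opponent's steps. Its pure equilibria are $(0,0)$, $(1,1)$ and $(2,2)$. The thresholds $-1/(4\nu)$ and $1/(4\nu)$ solve the system in Lemma 1. So the critical states are $\mp\frac14$, and the middle equilibrium is selected.

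In this example each step responds only to its own counterpart. When steps respond to other steps, thresholds can do arithmetic. Ignore the vanishing term $\nu y$.

- A step with gain $\mathbf 1_a-\frac12$ is taken at $t_a$. It copies a threshold.
- A step with gain $\mathbf 1_a+\mathbf 1_b-1$ is taken where $F(y-t_a)+F(y-t_b)=1$. By the symmetry of $F$, this holds at the average of $t_a$ and $t_b$.
- Let two consecutive steps have gains $\mathbf 1_a-\frac12$ and $\mathbf 1_b-\frac12$. If $t_a\le t_b$, they are taken at $t_a$ and $t_b$. Otherwise the player skips the strategy between them, and takes both at the average. So the two thresholds are $\min\{t_a,\frac{t_a+t_b}2\}$ and $\max\{t_b,\frac{t_a+t_b}2\}$.

None of these operations depends on the noise, and together they can simulate a stochastic game. The obstacle is that a player's thresholds must be ordered, so steps that represent unrelated variables would interfere. In Section 5 we keep them apart, using quantiles of $F$ as the axes of a grid.

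For the converse, we must express the curved function $F$ by minima, maxima and averages. The error has to be exponentially small, so we cannot list the linear pieces of an approximation. Instead we use a recursion that doubles the number of pieces in each round.

With concave payoffs, the min and max in (1) disappear, and Section 6 replaces the stochastic game by a sequence of linear programs.

## 4. The Algorithm

A *circuit* is an acyclic network of gates. Each gate takes a minimum, takes a maximum, takes a rational convex combination, or adds a rational constant. Every circuit computes a function with Lipschitz constant at most 1.

**Lemma 6.** *Let the noise be tame. Given $p$, one can compute in polynomial time a rational $\beta_0>0$ with the following property. For each rational $\beta\in[0,\beta_0]$, one can build, in time polynomial in $p$ and the length of $\beta$, a circuit that computes*
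$$(a,b)\mapsto a-\beta F(a-b)$$
*on $\mathbf R^2$ with error at most $\beta2^{-p}$.*

The first step of the proof is a monotone version of the folding constructions of Ben-Tal and Nemirovski (2001) and Yarotsky (2017).

*Proof.* The case $\beta=0$ is trivial, so let $\beta>0$.

**Step 1: squares.** For $|a-b|\le h$, let
$$Q_h^\pm(a,b)=\frac{a+b}2\pm\frac{(a-b)^2}{4h}.$$
Put $a'=\max\{a,b\}-h/4$ and $b'=\min\{a,b\}+h/4$. Then $|a'-b'|\le h/2$, and expanding the square gives
$$Q_h^+(a,b)=\tfrac12\max\{a,b\}+\tfrac12Q^+_{h/2}(a',b')-\tfrac h{16}.$$
Apply this identity $r$ times, and replace the last $Q^+$ by the average of its arguments. We obtain a circuit with $O(r)$ gates and error at most $h4^{-r}$. Exchanging min with max and negating the constants gives a circuit for $Q_h^-$.

Below we treat $Q^\pm$ as exact. Because circuits are 1-Lipschitz, substituting the approximations causes at most the sum of their errors. A polynomial $r$ makes this sum as small as we need.

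**Step 2: polynomials.** Fix a rational $u>0$. Say that the pair of values $(o+u\xi,\ o-u\xi)$ *carries* $\xi\in[-1,1]$ around $o$. The following operations leave $o$ unchanged.

- Swapping the two values gives a pair that carries $-\xi$.
- Convex combinations of pairs carry the convex combinations of their numbers.
- Applying $(Q^+_{2u},Q^-_{2u})$ gives a pair that carries $\xi^2/2$.

Since $\xi\zeta=(\frac{\xi+\zeta}2)^2-(\frac{\xi-\zeta}2)^2$, from $\xi$ and $\zeta$ we can obtain $\xi\zeta/4$. So we can obtain $0$ and each $\pm\xi^k/4^{k-1}$. Hence we can obtain any polynomial $\sum_{k\ge1}d_k\xi^k$ with $\sum_k|d_k|4^{k-1}\le1$.

**Step 3: one interval.** Let $I=[z^*-\rho,z^*+\rho]$, and let $P$ be a polynomial with $P(z^*+\rho\xi)=\sum_kd_k\xi^k$. Call $I$ *good* if
$$d_1\ne0\quad\text{and}\quad\sum_{k\ge2}|d_k|4^{k-1}\le|d_1|.$$
Let $[z]_I$ be the point of $I$ nearest to $z$. Put $P_I(z)=P([z]_I)-P(\min I)$, and define $F_I$ likewise.

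Suppose that $I$ is good, $d_1>0$, and $0<\beta'\le\rho/(2d_1)$. We build a circuit for $a-\beta'P_I(a-b)$. Write $[a-b]_I=z^*+\rho\xi$ and $u=\beta'd_1$. The median of $a-\rho$, $b+z^*$ and $a+\rho$ equals $a-\rho\xi$. A convex combination of it with $a$ gives $a-2u\xi$.

The pair $(a,\ a-2u\xi)$ carries $\xi$ around $a-u\xi$. By Step 2 we obtain a pair that carries $\sum_{k\ge2}(d_k/d_1)\xi^k$. Its second value is $a-\beta'\sum_{k\ge1}d_k\xi^k$. Adding a constant gives the required function.

**Step 4: few intervals are needed.** Take the approximation of $F$ with precision $2^{-p'}$. Let $P$ be one of its nonconstant polynomials, of degree $d$.

An interval is good if its center $z^*$ is at distance at least $8d\rho$ from all complex roots $\omega_j$ of $P'$. To see this, note that
$$\sum_{k\ge1}\frac{kd_k}{d_1}\xi^{k-1}=\prod_j\Bigl(1+\frac{\rho\xi}{z^*-\omega_j}\Bigr),$$
so $\sum_{k\ge1}k|d_k/d_1|4^{k-1}\le(1+\frac1{2d})^d<2$.

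Starting from the domain of $P$, bisect every interval that is not good. At most $9d^2$ intervals are bisected at each depth. Stop at a polynomial depth at which $P$ varies by at most $2^{-p'}$ on each remaining interval. Doing this for all the polynomials partitions $[z_0,z_q]$ into $J$ intervals, with $J$ polynomial in $p'$.

Retain the good intervals with $d_1>0$. For these, $|F_I-P_I|\le2\cdot2^{-p'}$. Every other interval has $P(\max I)-P(\min I)\le2^{-p'}$, and therefore $0\le F_I\le3\cdot2^{-p'}$. The sum of all the $F_I$ is within $2\cdot2^{-p'}$ of $F$. So the sum of the retained $P_I$ is within $(3J+2)2^{-p'}$ of $F$. This is at most $2^{-p-1}$ for some $p'=O(p)$.

Let $J'$ be the number of retained intervals. Average their circuits from Step 3, using $\beta'=J'\beta$. Take $\beta_0$ to be the least of their numbers $\rho/(2d_1J')$. □

**Algorithm 1.** *The input is a pairwise GSC and a rational $\delta\in(0,1)$.*

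1. *Find a rational $R\ge1$ with $WF(-R)\le\delta$. Set $\nu=\delta/(mR)$.*
2. *Find a rational $\beta>0$ and a circuit $C:\mathbf R^M\to\mathbf R^M$ such that $\|C(t)-t+\beta H(t)\|\le\beta\delta$ for all $t$.*
3. *Form a system with one variable for each $t_e$ and one for each gate. It consists of the gate equations and the equations $t_e=C_e/(1+\beta\nu)$. Discount every operation by a factor $\lambda$ close to 1.*
4. *Solve this discounted system, and return $\nu t$.*

Division by $1+\beta\nu$ is a convex combination with an extra variable whose value is zero. So step 3 does produce a discounted system.

**Theorem 7.** *Let the noise be tame. Steps 1–3 of Algorithm 1 can be carried out in time polynomial in the input length and $\log(1/\delta)$, so that the output is within $4\delta$ of $(\theta_e)_{e\in M}$. Hence SELECTION reduces to SSG in polynomial time.*

*Proof.* Tameness provides $R$. For step 2, apply Lemma 6 with $W2^{-p}\le\delta$, and set $\beta=\beta_0/(mW)$. Each average in (1) has the form $\bar c+\sum_f\bar w_fF(t_e-t_f)$, with $\bar w_f\ge0$ and $\sum_f\bar w_f\le W$. We have
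$$t_e-\beta\Bigl(\bar c+\sum_f\bar w_fF(t_e-t_f)\Bigr)=\frac1m\sum_f\bigl[t_e-m\beta\bar w_fF(t_e-t_f)\bigr]-\beta\bar c .$$
By Lemma 6, a circuit computes this with error at most $\beta\delta$. Taking the minimum over $b$ and then the maximum over $a$ gives $C_e$.

Let $C$ have $G$ gates, and let $S$ be the sum of the absolute values of its additive constants. Consider the solution of the discounted system. Every gate variable has absolute value at most $\|t\|+S$. Hence $(1+\beta\nu)\|t\|\le\|t\|+S$. So all variables are bounded by $V=S+S/(\beta\nu)$, whatever $\lambda$ is.

Discounting changes each operation by at most $(1-\lambda)V$. Choose $\lambda$ with $(G+1)(1-\lambda)V\le\beta\delta$, which takes polynomially many bits. Then $\|(1+\beta\nu)t-C(t)\|\le\beta\delta$, and so $\|\nu t+H(t)\|\le2\delta$.

By Lemma 1, $\|\nu t-\nu t^\nu\|\le2\delta$. By Lemma 2(b), $|\nu t^\nu_e-\theta_e|\le2\delta$. Lemma 3 gives the last claim. □

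## 5. How fast can an algorithm be?

**Theorem 8.** *From an instance of SSG one can construct, in polynomial time, a symmetric two-player GSC with integer payoffs of polynomial magnitude, whose lowest and highest profiles are strict equilibria. The game does not depend on the noise. For every noise distribution as in Section 2.1, there is $\mu>0$ such that:*

- *if $x_{\rm out}>0$, then all $\theta_e\ge\mu$, so the smallest equilibrium is selected;*
- *otherwise, all $\theta_e\le-\mu$, so the largest equilibrium is selected.*

*For each fixed noise distribution, $\log(1/\mu)$ is polynomially bounded.*

*Proof.* **Step 1: preparing the system.** Start with an instance as in Remark 5. Replace each $\min\{x_a,x_b\}$ by the last term of the sequence
$$y_0=x_a,\qquad y_{j+1}=\min\{y_j,(y_j+x_b)/2\},\qquad 0\le j<3N+2 .$$
Treat maxima in the same way. The new system is stopping, and its values lie in $[-1,1]$. The last term of each sequence differs from the true minimum or maximum by at most $2^{-3N-1}$. By Lemma 4, $x_{\rm out}$ moves by at most $2^{-N-1}$.

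After renaming, we have variables $1,\dots,N$ with $|x_{\rm out}|\ge2^{-N}$. Each non-terminal variable has a *left* argument $a$ and a *right* argument $b$, and equals one of
$$\tfrac{x_a+x_b}2,\qquad\min\{x_a,\tfrac{x_a+x_b}2\},\qquad\max\{x_b,\tfrac{x_a+x_b}2\}.$$
Add a variable $0$, the *root*. Declare the root to be the left argument of both terminals, and "out" to be the left argument of the root.

**Step 2: four scales.** For an integer $\Lambda\ge1$ and $z>0$,
$$\Pr(|\eta_1-\eta_2|\le\Lambda z)\le(2\Lambda+1)\Pr(|\eta_1-\eta_2|\le z).\tag{3}$$
This is a weak form of an inequality of Alon and Yuster (1995). To prove it, cut $\mathbf R$ into intervals of length $z$, with probabilities $\pi_j$. The left side is at most $\sum_{|j-k|\le\Lambda}\pi_j\pi_k\le(2\Lambda+1)\sum_j\pi_j^2$, which is at most the right side.

Let $\Lambda=8N+8$. For $r=1,\dots,4$, define $D_r>0$ by
$$F(\pm D_r)=\tfrac12\pm\tfrac12(2\Lambda+2)^{-r}.\tag{4}$$
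By (3), $\Lambda D_{r+1}<D_r$. Also by (3), $F(3D_1)\le\frac34$.

**Step 3: the steps.** We place the steps of the game at points of $\mathbf Z^3$. Variable $v$ has a *site* $(4v,0,0)$, and a *column* of points $(4v,j,0)$ with $1\le j\le2N$. Its left and right arguments, when present, have *ports* $(4v-1,0,0)$ and $(4v+1,0,0)$.

Number the ports; there are fewer than $2N$. Suppose the $j$-th port is $(\pi,0,0)$, and the argument it stands for is variable $v'$. Its *wire* leaves the column of $v'$ at $(4v',j,0)$, and runs in unit moves through
$$(4v',j,1),\ \dots,\ (\pi,j,1),\ (\pi,j,0),\ \dots,\ (\pi,0,0).$$
The wire of a terminal continues one more unit, into the terminal's site.

Columns and wires are pairwise disjoint. In the lower plane they have distinct first coordinates, and in the upper plane they have distinct second coordinates.

Put a *relay* step at each point of each column and wire. At the site of $v$, put one step that *represents* $v$. If $v$ is a minimum or a maximum, put instead a pair of steps, *lower* and *upper*. The lower step represents a minimum, and the upper step represents a maximum.

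The *predecessor* of a relay is the previous step on its route from a representing step. The predecessor of a terminal's step is the relay at its site.

Order the steps lexicographically by their points. Within a site, put lower before upper. Put the step for the terminal $+1$ just after its predecessor, and the step for $-1$ just before its predecessor. Each of the two players has these steps, in this order.

**Step 4: the payoffs.** For a step $e$ at the point $(j_1,j_2,j_3)$, let $o_e=j_1D_1+j_2D_2+j_3D_3$. The gains are in the middle column of the table. There $f$ is the predecessor, $a$ and $b$ are the relays at the left and right ports, and indicators refer to the opponent.

| Step $e$ | Gain | Equation for $x_e$ |
|---|---|---|
| relay | $\mathbf 1_f-F(o_e-o_f)$ | $x_f+\alpha$ |
| terminal $\pm1$ | $\mathbf 1_f-F(\pm D_4)$ | $x_f\pm1+\alpha$ |
| average | $\mathbf 1_a+\mathbf 1_b-1$ | $\frac{x_a+x_b}2+\alpha$ |
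| lower | $\mathbf 1_a-F(D_1)$ | $\min\{x_a,\frac{x_a+x_b}2\}+\alpha$ |
| upper | $\mathbf 1_b-F(-D_1)$ | $\max\{x_b,\frac{x_a+x_b}2\}+\alpha$ |
| root | $\mathbf 1_a-F(D_1)$ | $0$ |

For a relay, $o_e-o_f$ is one of the numbers $\pm D_r$. So by (4) the gains do not depend on the noise. Multiplying them by $2(2\Lambda+2)^4$ makes them integers and only rescales the critical states. We work with the unscaled gains. All gains are negative against the lowest strategy and positive against the highest, so the two extreme profiles are strict equilibria.

**Step 5: a threshold profile.** The last column of the table is a stopping system, once the inner averages are given their own variables. Let it have $N'>N$ equations. For $\alpha=0$, it reproduces the solution of the system in Step 1.

Take $|\alpha|=2^{-3N'}$, with sign opposite to that of $x_{\rm out}$. By Lemma 4, the solution moves by at most $2^{-N'}$. So all $|x_e|\le2$. Moreover, the value at the root's port has the sign of $x_{\rm out}$, and absolute value at least $|\alpha|$.

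Give both players the thresholds
$$t_e=o_e+D_4x_e .$$
This profile is ordered. If the points of two steps first differ in coordinate $r$, the later threshold exceeds the earlier by at least
$$D_r-2(4N+2)D_{r+1}-4D_4\ \ge\ D_r-\Lambda D_{r+1}\ >\ 0.$$
Within a site, the order follows from the equations.

Put $\zeta=D_4\alpha$ and
$$\mu=\tfrac12\min_{|z|\le2D_1}\bigl[F(z+|\zeta|)-F(z)\bigr].$$
The density $F'$ is bounded away from zero on the interval where $\frac14\le F\le\frac34$, and this interval contains $[-3D_1,3D_1]$. Also $D_4\ge(2\Lambda+2)^{-4}/(2\sup F')$. Hence $\mu>0$, and $\log(1/\mu)$ is polynomially bounded for fixed noise.

**Step 6: incentives.** Suppose that $\alpha>0$, so $x_{\rm out}<0$. We bound the expected gain $h_e(t_e;t)$ of each step at its own threshold.

- For a relay or a terminal, it equals $F(z+\zeta)-F(z)$ with $z=\pm D_r$. So it is at least $2\mu$.
- For the root, it equals $F(D_1-D_4x_a)-F(D_1)$. This is at least $2\mu$, because $x_a\le-\alpha$.
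- For an average, let $z=D_1+D_4(x_b-x_a)/2$, so that $|z|\le2D_1$. The expected gain is $F(z+\zeta)+F(-z+\zeta)-1\ge4\mu$.
- For a pair with $x_a\le x_b$, the expected gains are $F(\pm D_1+\zeta)-F(\pm D_1)\ge2\mu$.
- For a pair with $x_a>x_b$, the two thresholds coincide. With $z$ as above, the expected gains sum to $F(z+\zeta)+F(-z+\zeta)-1\ge4\mu$. Since $z<D_1$, the upper step alone has expected gain $F(-z+\zeta)-F(-D_1)\ge2\mu$.

Thus every step begins a block of one or two consecutive steps whose average expected gain, at that step's threshold, is at least $\mu$. The same is then true at all higher signals.

Fix $e=(i,k)$ and an index $a\le k$ in (1). Starting from index $a$, concatenate such blocks until index $k$ is covered. Each block begins at an index at most $k$, and $t$ is ordered. So the average over their union, at signal $t_e$, is at least $\mu$. Hence $H_e(t)\ge\mu$ for all $e$, and Lemma 2 gives $\theta_e\le-\mu$.

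If $\alpha<0$, the bounds hold with the opposite sign. In the last case it is now the lower step that can stand alone, as $F(z+\zeta)-F(D_1)\le-2\mu$. So every step *ends* a block whose average is at most $-\mu$ at its threshold and at all lower signals. Concatenate blocks downward from any index $b\ge k$, and exchange the min and max in (1). We obtain $H_e(t)\le-\mu$ for all $e$, and so $\theta_e\ge\mu$. □

The same proof works if each step, or pair of steps, is given to a separate player. So the problem is equally hard with many players who have at most three strategies each.

**Corollary 9.** *For every tame noise distribution, SELECTION is polynomial-time equivalent to SSG under Turing reductions. So is its restriction to symmetric two-player games. In particular, SELECTION is not NP-hard unless NP = coNP, and it can be solved in quasipolynomial time.*

*Proof.* All but the last claim follow from Theorems 7 and 8 and Lemma 3. Etessami et al. (2020) reduce SSG to finding a fixed point of a monotone map on $\{1,\dots,L\}^k$, with $k$ and $\log L$ polynomial. Chen, Gao, Li, and Yannakakis (2026) find such a fixed point in time $(\log L)^{O(\log^2k)}$. □

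## 6. Games with concave payoffs

Call a game *concave* if each $u_i(\cdot,s_{-i})$ is concave. Every game with two strategies per player is concave.

### 6.1. A polynomial-time algorithm

Say that the noise is *diffuse* if $F'>0$ everywhere and, for some constant $C$,
$$F(-|z|)\le Ce^{-|z|/C}\quad\text{and}\quad|(\log F')'(z)|\le C(1+|z|)\qquad\text{for all }z.$$
Normal, Laplace and Gumbel noise are diffuse.

Write $h_e(t)=h_e(t_e;t)$. If the game is concave and $t$ is ordered, then $h_{(i,l)}(y;t)$ is nonincreasing in $l$, so $H(t)=h(t)$. Hence $\nu t^\nu+h(t^\nu)=0$. The map $h$ also satisfies (2). These are the only facts used in proving Lemma 2(a). So that statement holds with $h$ in place of $H$, for all $t\in\mathbf R^M$.

The algorithm compares all critical states with a given rational $\theta\in[-W,W]$, up to an accuracy $\delta\in(0,1)$. Choose an integer $R\ge1$ with $WF(-R)\le\delta$, and set
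$$Y=(m+1)R,\qquad\gamma=\delta3^{-Y},\qquad\psi(y)=\gamma\sinh y,\qquad\Phi_e(t)=\theta+h_e(t)+\psi(t_e).$$
Then $|\psi|\le\delta$ on $[-Y,Y]$, and $\psi'\ge\gamma$. The term $\psi$ keeps the thresholds in a short interval. Choose an integer $Z$ with $\psi(Z)\ge2W$. For diffuse noise, $R$, $Y$ and $Z$ can be taken polynomial in $m$ and $\log(W/\delta)$.

Let $\varepsilon=1/(8m)$. Choose $\rho\le1$ so that $F'$ and $\psi'$ vary by a factor of at most $1+\varepsilon/3$ on subintervals of $[-2Z-1,2Z+1]$ of length $2\rho$. For diffuse noise, $1/\rho$ can be taken polynomial. Finally, choose a rational $\sigma\in(0,\rho/4]$, of polynomial length, with
$$3\sigma\,(W\sup F'+\psi'(Z))\le\delta .$$

**Algorithm 2.** *Start with $t=(Z,\dots,Z)$, and repeat steps 1–3.*

1. *Compute rationals $r_e\ge0$ with $r_e\le\Phi_e(t)\le r_e+\gamma\sigma$. Compute rationals $a_{ef}\ge0$ such that $w_{ef}F'$ lies in $[(1-\varepsilon)a_{ef},(1+\varepsilon)a_{ef}]$ at all points within $\rho$ of $t_e-t_f$. Compute $a_{e0}>0$ in the same way for $\psi'$ near $t_e$.*
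2. *With the convention $\Delta_0=0$, maximize $\sum_e\Delta_e$ subject to $0\le\Delta_e\le\rho$ and*
$$\sum_{f\in M\cup\{0\}}a_{ef}\bigl(\Delta_e-\Delta_f+\varepsilon|\Delta_e-\Delta_f|\bigr)\le r_e\qquad(e\in M).\tag{5}$$
3. *If the optimal value is less than $\sigma$, leave the loop. Otherwise replace $t$ by $t-\Delta$.*

*Find an open subinterval of $[-Y,Y]$ of length $R$ that contains no $t_e$. Return the set $A$ of steps whose thresholds lie to its left.*

Step 2 is a linear program. Like the iteration of best responses, the algorithm raises the players' strategies monotonically and never overshoots. Unlike that iteration, it moves all thresholds jointly, taking account of their effects on one another.

The bound $\Delta\le\rho$ is borrowed from box-constrained Newton methods (Cohen, Mądry, Tsipras, and Vladu, 2017). Those methods minimize a convex function, and here there is none. Progress comes instead from the entrywise stability of Markov chains, as in O'Cinneide (1993).

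**Theorem 10.** *Let the noise be tame and diffuse, and let the pairwise GSC be concave. Algorithm 2 runs in time polynomial in the input length and $\log(1/\delta)$. Its output satisfies $\theta_e\le\theta+3\delta$ for $e\in A$, and $\theta_e\ge\theta-3\delta$ for $e\notin A$. Hence SELECTION for concave games can be solved in polynomial time.*

*Proof.* **Step 1: the target.** Since $h$ is bounded and $\psi$ is unbounded in both directions, the Poincaré–Miranda theorem shows that $\Phi$ maps $\mathbf R^M$ onto itself.

Suppose that $\Phi(t)\ge\Phi(t')-x$ in every coordinate, with $x\ge0$. At the step $e$ that maximizes $t'_e-t_e$, property (2) gives $\psi(t'_e)-\psi(t_e)\le x$. So $t\ge t'-x/\gamma$. Therefore $\Phi$ has a continuous, order-preserving inverse. Let $t^*=\Phi^{-1}(0)$. By the choice of $Z$, we have $t^*\in[-Z,Z]^M$.

**Step 2: the algorithm never overshoots.** Initially $\Phi(t)\ge0$. Suppose this holds at the start of a round, so that $t^*\le t\le Z$. Call a matrix $B$ *admissible* if
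$$(B\Delta)_e=\sum_{f\in M\cup\{0\}}b_{ef}(\Delta_e-\Delta_f),\qquad(1-\varepsilon)a_{ef}\le b_{ef}\le(1+\varepsilon)a_{ef}.$$
For $0\le\Delta\le\rho$, apply the mean value theorem to each term of $\Phi$. This gives an admissible $B$, with all $b_{e0}\ge\gamma$, such that
$$\Phi(t)-\Phi(t-\Delta)=B\Delta.\tag{6}$$
If $\Delta$ satisfies (5), then $B\Delta\le r\le\Phi(t)$. So $\Phi(t-\Delta)\ge0$.

**Step 3: admissible matrices have comparable inverses.** We use the all-minors matrix-tree theorem (Chaiken, 1982). It says that $\det B$ and the cofactors of $B$ are homogeneous polynomials in the $b_{ef}$ with nonnegative coefficients, of degrees $m$ and $m-1$. The determinant contains the term $\prod_eb_{e0}>0$. So any two admissible matrices satisfy, entry by entry,
$$0\le B^{-1}\le\Bigl(\frac{1+\varepsilon}{1-\varepsilon}\Bigr)^{2m}\hat B^{-1}\le2\hat B^{-1}.\tag{7}$$

**Step 4: progress.** Let $V$ be the optimal value of the linear program.

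*Claim. If $V<\rho/4$, then $\|t-t^*\|\le2V+\sigma$.*

Drop the constraint $\Delta\le\rho$. The feasible set stays bounded, because at the largest coordinate of $\Delta$, (5) gives $a_{e0}\Delta_e\le r_e$. Let $\hat\Delta$ be optimal for this relaxed program.

Every constraint (5) binds at $\hat\Delta$. Otherwise we could raise the corresponding coordinate, which does not increase the left side of any other constraint. So $\hat B\hat\Delta=r$ for some admissible $\hat B$.

The left side of (5) is positively homogeneous and $r\ge0$, so scaling $\hat\Delta$ down preserves (5). Hence $V\ge\min\{\rho,\|\hat\Delta\|\}$. As $V<\rho$, we get $\|\hat\Delta\|\le V$.

For $\tau\in[0,1]$, let
$$E^\tau=t-\Phi^{-1}\bigl((1-\tau)\Phi(t)\bigr)\ge0 .$$
This is a continuous path from $0$ to $t-t^*$. If $\|E^\tau\|\le\rho$, then (6) gives $BE^\tau=\tau\Phi(t)\le r+\gamma\sigma\mathbf 1$, where $\mathbf 1$ is the vector of ones and $B\mathbf 1\ge\gamma\mathbf 1$. By (7),
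$$E^\tau\le2\hat\Delta+\sigma\mathbf 1,\qquad\text{so}\qquad\|E^\tau\|\le2V+\sigma<\rho .$$
By continuity, $\|E^\tau\|$ never reaches $\rho$. So the bound holds at $\tau=1$, which proves the claim.

**Step 5: running time.** The quantity $X=\sum_e(t_e-t_e^*)$ is nonnegative, and starts at no more than $2mZ$. Each round but the last lowers it by $V\ge\sigma$. At most $8mZ/\rho$ rounds have $V\ge\rho/4$.

In a round with $\sigma\le V<\rho/4$, the claim gives $\sigma\le X\le3mV$. So $X$ is multiplied by at most $1-1/(3m)$. There are at most $1+3m\log(2mZ/\sigma)$ such rounds.

Tameness lets us evaluate $F$ to polynomially many digits. On the relevant range, $\log(1/F')$ is polynomially bounded. So the $a_{ef}$ can be obtained from difference quotients. The data of all the linear programs have a common polynomial bound on their length. Hence so do their basic solutions, and so does $t$.

**Step 6: the output.** When the loop ends, $\|t-t^*\|\le3\sigma$. By the choice of $\sigma$, $0\le\Phi_e(t)\le\delta$ for all $e$. The required subinterval exists because there are only $m$ thresholds.

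We have $-h_e(t)=\theta+\psi(t_e)-\Phi_e(t)$. For $e\in A$, $t_e\le Y$, so this is at most $\theta+\delta$. For $e\notin A$, $t_e\ge-Y$, so it is at least $\theta-2\delta$. Lemma 2(a), with $h$ in place of $H$, gives the stated bounds.

Bisection on $\theta\in[-W,W]$ now locates each $\theta_e$ to within $4\delta$, using $O(1+\log(W/\delta))$ calls for each step. □

### 6.2. Uniform noise

By Theorem 8, removing concavity from Theorem 10 would put SSG in polynomial time. The same is true of removing diffuseness.

**Theorem 11.** *With uniform noise, SELECTION for pairwise GSC with two strategies per player is polynomial-time equivalent to SSG.*

*Proof.* One direction is Theorem 7. For the other, let the noise be uniform on an interval of length 1, so that $F(z)=(1+z)^2/2$ on $[-1,0]$. Take an instance as in Remark 5. We use players of five kinds.

| Player | Gain | Equation for the threshold |
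|---|---|---|
| root | $s_{\rm out}-\frac12$ | $0$ |
| terminal $\pm1$ | $s_{\rm root}-F(\pm\frac14)$ | $\pm\frac14+\alpha$ |
| average | $s_a+s_b-1$ | $\frac{t_a+t_b}2+\alpha$ |
| eager | $s_a+s_b-\alpha^2/4$ | $\min\{t_a,t_b\}-1+\alpha$ |
| reluctant | $s_a+s_b-2+\alpha^2/4$ | $\max\{t_a,t_b\}+1+\alpha$ |

Represent a minimum by an eager player, followed by a reluctant player who has the eager player as both arguments. Represent a maximum by a reluctant player followed, in the same way, by an eager one.

There are $m>N\ge3$ players. Let $|\alpha|=2^{-4m}$, with sign opposite to that of $x_{\rm out}$. The game depends only on $|\alpha|$.

The threshold equations form a stopping system. For $\alpha=0$, its solution on the original variables is $x/4$. By Lemma 4, $\alpha$ moves the solution by at most $2^{-2m}$. So these thresholds lie in $[-\frac13,\frac13]$. Also, $t_{\rm out}$ has the sign of $x_{\rm out}$, and absolute value at least $|\alpha|$.

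We have $F'\ge\frac12$ on $[-\frac12,\frac12]$. So for the root, the terminals and the averages, $H_e(t)$ has the sign of $\alpha$, and absolute value at least $|\alpha|/2$.

For an eager player, if $\alpha>0$, then $H_e(t)\ge F(-1+\alpha)-\alpha^2/4=\alpha^2/4$. If $\alpha<0$, then $H_e(t)=-\alpha^2/4$. Reluctant players are symmetric.

By Lemma 2, every critical state has the sign of $x_{\rm out}$, and absolute value at least $\alpha^2/4$. So SELECTION with $p=8m+3$ decides the instance. □
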